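# On the optimality of weak tree agreement in binary pairwise models: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-reweighted max-product (TRW) writes the energy of a Markov random field as a convex combination of tree energies, and its fixed points satisfy a condition called weak tree agreement (WTA). For binary variables with pairwise couplings, Kolmogorov and Wainwright proved that the labels fixed by WTA extend to a global minimizer. We derive this theorem in a few lines from one observation: each tree energy is submodular for its own ordering of the labels, and imposing the fixed labels amounts to clamping between two minimizers of that tree. The same two minimizers give a closed formula for the TRW lower bound. This formula immediately yields their other two theorems on binary pairwise models, namely that WTA solves submodular problems and that it maximizes the bound. The proofs are self-contained and use neither max-product normal forms nor linear programming duality.

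## 1 Introduction

Finding a most probable configuration of a Markov random field means minimizing an energy function, a task that is easy on trees and NP-hard in general. Tree-reweighted max-product (TRW) [14, 5] exploits the easy case by expressing the energy as an average of tree energies. The average of their minima is a lower bound, and it is exact if the trees have a common minimizer. A TRW fixed point need not provide one. It guarantees only *weak tree agreement* (WTA): each tree has a set of minimizers, and these sets look the same on every shared vertex and edge.

Kolmogorov and Wainwright [7] showed that for binary pairwise energies this weak condition has strong consequences. Their central result is that the labels on which these sets are unanimous are part of a global minimizer. They also proved that WTA yields a complete minimizer when the energy is submodular, and that it always maximizes the lower bound. This paper gives a simpler proof of all three theorems, under the original hypotheses. The idea is to let each tree order the two labels at every vertex in the way that makes its own energy submodular. Different trees may choose conflicting orders. This does no harm, because clamping a variable to an interval is the same operation in either order.

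Earlier arguments pass through local reparameterizations or through a relaxation. The proof in [7] brings each tree to a max-product normal form, relates the resulting potentials to min-marginals, and treats the fixed, free and boundary parts of the graph separately. For optimality of the bound, it constructs a fractional solution of a linear program (LP) case by case. Weiss et al. [15] and Ruozzi and Tatikonda [9] obtain related results for other algorithms, again starting from consistent local beliefs; see [16] for the reparameterization framework. The shortest arguments we know for the persistency theorem of roof duality [2] are the edge-by-edge check of Shekhovtsov [11, §4.2] and the bisubmodular argument of Kolmogorov [6, Prop. 12]. Both start from an optimal solution of a relaxation, so applying them to WTA first requires the normal form or the LP theorem of [7]. Our proof removes that stage and works directly with the given tree minimizers. As a by-product, the central theorem needs agreement on vertices only.

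The tools we use are known, although we prove what we need. Making a tree submodular is the simplest case of switching in a balanced signed graph [3]; see also [10]. The lattice of minimizers of a submodular function is classical [13]. Using its extreme elements to improve an arbitrary configuration is Kovtun's idea [8]. The closest antecedent of our argument is the account of this idea by Shekhovtsov and Hlaváč [12, §§1.5 and 2], which contains the two-sided clamp and the fact that improvements can be added over summands. Bauer et al. [1, Lemma 2] obtain pairs of tree minimizers like ours, starting from an optimal LP solution. What is new, to our knowledge, is the direct derivation of the WTA theorems from a separate order for each tree.

Section 2 fixes notation and proves an exchange identity for trees. Section 3 recalls the TRW bound and the WTA condition. The theorems are proved in Section 4, and Section 5 concludes.

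## 2 Preliminaries

**Energies as polynomials:** Let $G=(V,E)$ be a finite simple graph. We write the labels $0,1$ of [7] as $-1,+1$, so that a *configuration* is a vector $x\in\{-1,+1\}^V$. An *energy* is a sum of real-valued vertex and edge terms, or equivalently a function

$$f(x)=c+\sum_{s\in V}h_sx_s+\sum_{(s,t)\in E}J_{st}\,x_sx_t. \tag{1}$$

The monomials are linearly independent, so the coefficients are determined by the function $f$ and depend linearly on it. We write $J_{st}(f)$ when necessary, and use (1) to evaluate $f$ at any real vector. An edge term $\theta_{st}$ has $4J_{st}=\theta_{st;00}+\theta_{st;11}-\theta_{st;01}-\theta_{st;10}$. Hence $f$ is *submodular* in the sense of [7] exactly when all $J_{st}\le 0$.

**Ordering the labels on a tree:** Let $T$ be a tree in $G$, not necessarily spanning. We call $f$ a *tree energy* on $T$ if $h$ and $J$ vanish outside the vertices and edges of $T$. Such an energy has a *signature*, meaning a configuration $\sigma$ with

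$$J_{st}\,\sigma_s\sigma_t=-|J_{st}|\qquad\text{for all }(s,t)\in E. \tag{2}$$

To find one, root $T$ and choose the sign of each child so that (2) holds on the edge to its parent. The remaining signs are arbitrary.

At each vertex $s$, regard $\sigma_s$ as the upper label and $-\sigma_s$ as the lower one. Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum in this order.

**Lemma 1.** *For a tree energy $f$ and any configurations $x,y$,*

$$f(x)+f(y)-f(x\wedge y)-f(x\vee y)\;=\;2\sum_{\substack{(s,t)\in E\\ x_s\ne y_s,\ x_t\neq y_t}}\bigl(J_{st}x_sx_t+|J_{st}|\bigr)\;\ge\;0. \tag{3}$$

*Proof.* Replacing $x,y$ by $x\wedge y,\,x\vee y$ keeps or swaps the two labels at each vertex. A term of (1) therefore cancels from the left side unless it involves two vertices at which $x$ and $y$ differ. Such a term contributes $2J_{st}x_sx_t-2J_{st}\sigma_s\sigma_t$. Now use (2). □

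## 3 The tree-reweighted bound

**Decompositions:** Let $F$ be the energy to be minimized. A *decomposition* of $F$ is an identity of functions

$$F=\sum_T\rho_Tf_T,\qquad \rho_T>0,\qquad \sum_T\rho_T=1,$$

where $T$ ranges over a finite family of trees covering the edges of $G$, and $f_T$ is a tree energy on $T$. Its *bound* is

$$\Phi:=\sum_T\rho_T\min f_T\;\le\;\min F.$$

The relaxation underlying TRW (problem (7) of [7]) is to maximize $\Phi$ over all decompositions with given trees and weights.

**Weak tree agreement:** A decomposition satisfies WTA if there are nonempty sets $\mathbb S(T)$ of minimizers of $f_T$ with the following two properties.

- *Vertex agreement.* The set $\chi_s=\{x_s: x\in\mathbb S(T)\}$ is the same for all trees $T$ containing the vertex $s$.
- *Edge agreement.* The set $\chi_{st}=\{(x_s,x_t): x\in\mathbb S(T)\}$ is the same for all trees $T$ containing the edge $(s,t)$.

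## 4 Optimality properties

Throughout this section, $F$ is a binary pairwise energy with a decomposition that satisfies WTA with sets $\mathbb S(T)$.

Call a vertex $s$ *fixed* if $\chi_s$ consists of a single label, and denote this label by $m_s$. Call every other vertex *free*, and put $m_s=0$ there. Let $Px$ be the configuration obtained from $x$ by imposing the fixed labels:

$$(Px)_s=\begin{cases}m_s&\text{if $s$ is fixed,}\\ x_s&\text{if $s$ is free.}\end{cases}$$

**Correctness of the fixed labels:** We begin with the central result.

**Theorem 1** ([7, Theorem 2]). *We have $F(Px)\le F(x)$ for every configuration $x$. In particular, some minimizer of $F$ takes the value $m_s$ at every fixed vertex $s$.*

*Proof.* Fix $T$, put $f=f_T$, and order the labels by a signature $\sigma$ of $f$. If $y$ minimizes $f$, then Lemma 1 gives

$$f(x\wedge y)\le f(x)\quad\text{and}\quad f(x\vee y)\le f(x)\qquad\text{for all }x. \tag{4}$$

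Hence $\ell=\bigwedge\mathbb S(T)$ and $u=\bigvee\mathbb S(T)$ minimize $f$. By vertex agreement, $\ell_s=u_s=m_s$ at a fixed vertex of $T$, while at a free vertex of $T$ the labels $\ell_s$ and $u_s$ are the lower and the upper one. Thus $(x\vee\ell)\wedge u$ coincides with $Px$ on $T$, and (4) gives

$$f(Px)=f\bigl((x\vee\ell)\wedge u\bigr)\le f(x\vee \ell)\le f(x).$$

Multiply by $\rho_T$ and sum over $T$. □

A quantitative version is stated in [7] with its proof omitted. For a fixed vertex $s$, define the min-marginal gap

$$\Delta_s(f)=\min\{f(x):x_s=-m_s\}-\min f.$$

(In [7], the number $\Delta_s(f_T)$ appears as a vertex coefficient of the canonical normal form.)

**Corollary 1** ([7, Corollary 1]). *For every fixed vertex $s$, we have $\Delta_s(F)\ge\sum_T\rho_T\Delta_s(f_T)$.*

*Proof.* Keep the notation above and let $x_s=-m_s$. Adding (3) for the pairs $(x,\ell)$ and $(x\vee\ell,u)$ gives

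$$f(x)-f(Px)\ge[f(x\wedge\ell)-\min f]+[f(x\vee u)-\min f].$$

One of $x\wedge\ell$ and $x\vee u$ keeps the label $x_s$, so the right side is at least $\Delta_s(f)$. Average over $T$ and use $F(Px)\ge\min F$. □

**A formula for the bound:** Let $E^{\rm fr}$ be the set of edges with both ends free. For any configuration $z$, the vectors $Pz$ and $P(-z)$ are $m\pm w$, where $w$ equals $z$ on free vertices and $0$ elsewhere. Expanding (1) gives, for every energy $f$,

$$\tfrac12\bigl[f(Pz)+f(P(-z))\bigr]=f(m)+\sum_{(s,t)\in E^{\rm fr}}J_{st}(f)\,z_sz_t. \tag{5}$$

If $f$ is a tree energy and $z$ is a signature of $f$, the right side equals

$$B(f):=f(m)-\sum_{(s,t)\in E^{\rm fr}}|J_{st}(f)|. \tag{6}$$

We use (6) to define $B(f)$ for every energy. It is a concave function of $f$.

**Lemma 2.** *The bound of the given WTA decomposition is $\Phi=B(F)$.*

*Proof.* The minimizers $u$ and $\ell$ in the proof of Theorem 1 coincide on $T$ with $P\sigma$ and $P(-\sigma)$. Hence $\min f_T=B(f_T)$ by (5). To conclude that $\sum_T\rho_TB(f_T)=B(F)$, it suffices to show that on each edge $(s,t)\in E^{\rm fr}$ no two of the couplings $J_{st}(f_T)$ have opposite signs.

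The set $\chi_{st}$ contains two opposite pairs $(j,k)$ and $(-j,-k)$. Otherwise it would have at most one point on each diagonal of $\{-1,+1\}^2$, so it would lie in one row or column, and $s$ or $t$ would be fixed. By edge agreement, every tree $T$ containing $(s,t)$ has minimizers $x,y$ realizing these two pairs. For them the left side of (3) is at most zero, so every summand on the right vanishes. Thus $jk\,J_{st}(f_T)\le0$ for all these trees, and the other trees have $J_{st}(f_T)=0$. □

**Submodular energies:** Let $\mathbf 1$ be the configuration with all labels equal to $+1$.

**Theorem 2** ([7, Theorem 3]). *If $F$ is submodular, or merely $J_{st}(F)\le0$ on $E^{\rm fr}$, then $P\mathbf 1$ and $P(-\mathbf 1)$ both minimize $F$.*

*Proof.* By (5) and Lemma 2, the mean of their two energies is $B(F)=\Phi\le\min F$. □

**Maximality of the bound:** It remains to compare the given decomposition with an arbitrary one.

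**Theorem 3** ([7, Theorem 4]). *No decomposition $F=\sum_T\rho'_Tg_T$, even with other trees and weights, has a bound larger than $\Phi$.*

*Proof.* By (5), $B(g_T)$ is the mean of two values of $g_T$ at configurations. Concavity of $B$ and Lemma 2 now give

$$\sum_T\rho'_T\min g_T\;\le\;\sum_T\rho'_TB(g_T)\;\le\;B(F)\;=\;\Phi.\qquad\square$$

**Remarks:** The number $B(F)$ is the value of the roof duality relaxation [2, 6] at the half-integral point corresponding to $m$. None of the proofs relies on this interpretation.

Edge agreement enters only through Lemma 2, so Theorem 1 and Corollary 1 hold under vertex agreement alone. Theorem 3 does not. For example, let two trees of weight $\frac12$ share an edge $(s,t)$ and carry the energies $x_sx_t$ and $-x_sx_t$. Their full sets of minimizers agree on vertices and their bound is $-1$, whereas $F=0$ has a decomposition with bound $0$.

The proof of Theorem 1 uses the tree structure only through the inequality in (3). It therefore applies word for word to any subproblems that agree on vertices and are each submodular for some ordering of the binary labels, including subproblems with cycles or higher-order terms. It also applies to larger finite, totally ordered label sets, provided that each subproblem becomes submodular when the order is reversed at suitable vertices. In that case $P$ clamps $x_s$ to the interval $[\min\chi_s,\max\chi_s]$. Interval guarantees of this kind were obtained through roof duality by Kohli et al. [4].

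## 5 Conclusion

For binary pairwise energies, the guarantees that Kolmogorov and Wainwright established under weak tree agreement all come from two minimizers per tree, the meet and the join of $\mathbb S(T)$ in that tree's own order. Clamping between them shows that the fixed labels are correct. Averaging their energies evaluates the lower bound, which gives both exactness for submodular energies and maximality of the bound.
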